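# A Separation Principle for Non-stationary Risk-sensitive Reinforcement Learning: Risk-blind Tracking, Passive Detection, and the Price of Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning (RL) with the entropic risk measure in episodic Markov decision processes (MDPs) whose rewards and transitions drift. When the variation budget $B$ is known, Ding, Jin and Lavaei separate risk control from the handling of drift by restarting on a schedule that ignores the risk parameter $\beta$. When $B$ is unknown, their change detector depends on $\beta$. We show that separation requires no knowledge of $B$ and is compatible with the optimal rate. We construct one observer, given neither $\beta$ nor $B$, that publishes a model estimate and a single number. For every $\beta$, a memoryless controller reading these outputs has dynamic regret $\widetilde{\mathcal O}(e^{2|\beta|H/3}(1+B)^{1/3}M^{2/3})$ over $M$ episodes of length $H$, up to a polynomial in the size of the MDP. The exponent matches the known lower bound, and the algorithm uses no replay phases. We also prove that a risk-independent restart schedule around an efficient stationary learner must lose a factor exponential in $|\beta|H$.

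## 1 Introduction

A risk-sensitive agent in a changing environment must track the environment and act according to its attitude toward risk. It is convenient to design these two functions separately. One monitoring procedure can then be used for a cautious investor and an aggressive one, or for patients who tolerate side effects differently.

Ding, Jin and Lavaei (2023), henceforth DJL, raised this issue for the entropic risk measure and called it *separation design*. Their algorithms are separated when the variation budget is known, and not otherwise. Their upper bounds scale as $e^{|\beta|H}$, while their lower bound scales as $e^{2|\beta|H/3}$. We ask what separation itself costs. Does it require knowledge of the budget, and does it increase the regret?

There are three obstacles. (1) A strongly risk-sensitive agent cares about rare transitions, and the best memory length for a transition depends on how rare it is. (2) A test on value functions or confidence bounds for them involves $\beta$. (3) Existing rate-optimal methods for an unknown budget let the detector take over the policy for long replay phases, which ties detection to control. Our results, compared with those of DJL in Table 1, are as follows.

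- We give a passive observer that is independent of $\beta$ and $B$. Its guarantee holds under every controller (Theorem 3.1).
- For every $\beta$, a fixed function of the observer's current output and an i.i.d. seed attains the rate $e^{2|\beta|H/3}B^{1/3}M^{2/3}$ for all $B\ge1$ (Theorem 4.1). To our knowledge, attaining $B^{1/3}M^{2/3}$ with neither replays nor knowledge of $B$ is new even for risk-neutral Bernoulli bandits.
- Separation by scheduled restarts has an exponential price, even when $B$ is known. If the schedule is optimal at $\beta=0$, then an efficient stationary base learner pays $e^{|\beta|(H-1)}$ at $\beta$ (Theorem 5.1).

| Algorithm | Risk factor | Size factor | Parameter-free | Separation | No replays |
|---|---|---|---|---|---|
| Restart-RSQ (DJL) | $e^{\lvert\beta\rvert H}$ | $(SA)^{1/3}H^{9/4}$ | ✗ | ✓ | ✓ |
| Adaptive-RSQ (DJL) | $e^{\lvert\beta\rvert H}$ | $(SA)^{1/3}H^{5/3}$ | ✓ | ✗ | ✗ |
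| Theorem 4.1 | $e^{2\lvert\beta\rvert H/3}$ | $D^3H^{5/3}$ | ✓ | ✓ | ✓ |
| Lower bound (DJL) | $(e^{2\lvert\beta\rvert H/3}-1)/\lvert\beta\rvert$ | $(SA)^{1/3}$ | | | |

*Table 1: For $B\ge1$, each bound is the product of the two factors and $B^{1/3}M^{2/3}$, up to logarithms. There are $S$ states and $A$ actions, and $D=HSA(S+1)$. Our size factor is considerably worse than that of DJL.*

### 1.1 Related work

**Non-stationary RL.** With a known budget, restarts give the rate $B^{1/3}M^{2/3}$ (Besbes et al. 2014; Mao et al. 2021). With an unknown budget, Karnin and Anava (2016) and Cheung et al. (2020) obtain weaker rates. Optimal rates come from randomized replays at many time scales (Auer et al. 2019; Chen et al. 2019; Wei and Luo 2021). Passive detectors have been analyzed for piecewise stationary problems with well-separated changes (Besson et al. 2022; Gerogiannis et al. 2026). We make no such assumption.

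**Risk-sensitive RL.** Fei et al. (2020, 2021) bound the regret under entropic risk in stationary MDPs. Essakine and Vernade (2026) obtain the tight exponent for stationary best-policy identification. DJL is the closest work to ours. In risk-sensitive linear-quadratic control, the optimal state estimator depends on the risk parameter (Whittle 1981), so separation cannot be taken for granted.

**Techniques.** Our test uses Ingster's observation that an $N$-dimensional signal can be detected from about $\sqrt N$ units of information (Ingster and Suslina 2003). Foster et al. (2019) exploit a similar gap between testing and estimation for model selection. Our controller is a layered form of inverse-gap weighting (Abe and Long 1999) over a policy cover (Foster et al. 2021). Our filter resembles an online taut string (Davies and Kovac 2001). We also use shifted grids (Hochbaum and Maass 1985) and the hidden-change argument of Garivier and Moulines (2011).

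## 2 Problem formulation

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We assume $M\ge2$, fix a failure probability $p\in(0,1)$, and set $\iota=c_1\log(2DM/p)$ for a large absolute constant $c_1$.

### 2.2 Episodic MDP and risk-sensitive objective

A *row* is a triple $x=(h,s,a)\in[H]\times\mathcal S\times\mathcal A$. An *entry* is a pair $e=(x,j)$ with $j\in\mathcal S\cup\{\star\}$, so there are $D=HSA(S+1)$ entries. A *model* $\theta\in[0,1]^D$ lists the transition probabilities $\theta(x,s')$ and the deterministic rewards $\theta(x,\star)$. Episodes start at a fixed state $s_1$.

Let $\Pi$ be the set of deterministic Markov policies and $R$ the return of an episode. Define
$$V^\pi_\theta=\frac1\beta\log\mathbb E^\pi_\theta\, e^{\beta R},\qquad v^\pi_\theta=\frac{V^\pi_\theta}{H}\in[0,1],\qquad v^*_\theta=\max_{\pi\in\Pi}v^\pi_\theta,\qquad L=e^{|\beta|H}.$$
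For $\beta=0$, $V^\pi_\theta$ is the expected return.

Let $d^\pi_\theta(x)$ be the probability of visiting $x$. The *flow* of an entry $e=(x,j)$ is $\phi^\pi_\theta(e)=d^\pi_\theta(x)\theta(e)$. The observation $Y_m(e)$ in episode $m$ is zero if $x$ is not visited. Otherwise it is the indicator that the next state is $j$, or the reward if $j=\star$. Its mean is the flow of the policy played.

### 2.3 Non-stationarity and variation budget

The models $\theta^1,\dots,\theta^M$ are unknown and fixed before play. Put
$$b_m=\sum_{h=1}^H\Big(\max_{s,a}|\theta^{m+1}-\theta^m|(x,\star)+\max_{s,a}\sum_{s'}|\theta^{m+1}-\theta^m|(x,s')\Big).$$
For an interval $I$, let $B_I$ be the sum of $b_m$ over $m$ with $m,m+1\in I$. The budget of DJL is $B=B_{[M]}$. By coupling trajectories, every entry changes by at most $b_m$ from episode $m$ to $m+1$, and so does every visit probability and flow of a fixed policy.

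### 2.4 Performance metrics and separation

If $\pi^m$ is played in episode $m$, then
$$\operatorname{D-Regret}(M)=H\sum_{m=1}^M\big(v^*_{\theta^m}-v^{\pi^m}_{\theta^m}\big).$$

A *separated design* consists of a seed distribution $\mu$, an observer, and controllers $\Phi_\beta$. Episode $m$ proceeds as follows.

1. The observer publishes a model $\hat\theta^m$ and a number $\hat B^m$.
2. The controller forms a *control law* $\sigma_m=\Phi_\beta(\hat\theta^m,\hat B^m)$, which maps seeds to policies.
3. A fresh seed $\xi_m\sim\mu$ is drawn, and $\pi^m=\sigma_m(\xi_m)$ is played.
4. The observer sees $\sigma_m$, $\xi_m$ and the trajectory.

Only the controller is given $\beta$, only the observer has memory, and neither is given $B$.

Our seeds are triples $\xi=(k,x,i)$ with independent components. The index $k\in[\lceil\log_2M\rceil]$ has probability proportional to $2^{-k}$. The row $x$ and the shift $i\in\{0,\dots,D\}$ are uniform. Thus $\mu_\xi\ge2^{-k}/D^2$.

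## 3 Observer without the knowledge of risk parameter or variation budget

### 3.1 Entrywise lazy filter

For each entry $e$, the filter keeps a number $u(e)$, initially zero, and a list of samples. It appends $Y_m(e)$ whenever the row of $e$ is visited. A suffix of the list with $n$ samples and mean $\bar Y$ *triggers* if
$$\big|\sqrt{\bar Y}-\sqrt{u(e)}\big|\ge2\sqrt{\iota/n}.$$
If some suffix triggers, the filter takes the shortest one. It moves $\sqrt{u(e)}$ toward $\sqrt{\bar Y}$ until their distance is $\sqrt{\iota/n}$, and empties this one list. We call this a *jump*, and its size is the absolute change in $u(e)$. Let $\mathsf{Path}$ be the total size of all jumps so far.

The published model $\hat\theta$ copies the reward entries of $u$. In each row it divides the transition entries by the larger of their sum and $1/2$, and assigns any missing mass to $s_1$.

### 3.2 Passive non-stationarity tests

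The filter can miss changes that are too brief to be resolved individually. The following test pools their evidence.

A *test* consists of an entry $e$, a seed $\xi$, and an interval $I$ cut into $N$ consecutive cells of $2\ell$ episodes, such that $\sigma_m(\xi)$ equals one policy $\pi$ throughout $I$. Let $\hat\phi$ be the flow of $e$ under $\pi$ and $\hat\theta^{\min I}$. Let $U_c$ and $U'_c$ be the averages of
$$\mathbb 1\{\xi_m=\xi\}\,Y_m(e)/\mu_\xi-\hat\phi$$
over the odd and the even episodes of cell $c$. Set
$$T=\frac1N\sum_{c=1}^NU_cU'_c,\qquad z=\frac{HD\iota\sqrt N}{\mu_\xi|I|}.$$
For a large absolute constant $c_2$, the test *fails at resolution* $\delta$ if
$$T>c_2\,(D^2\delta^2+\hat\phi z+z^2).\tag{1}$$

> **Algorithm 1: Risk-blind observer**
>
> The resolutions are the powers of two in $[M^{-2},1]$. For each, initialize $J_\delta=t_\delta=0$. For $m=1,\dots,M$:
>
> 1. Publish $\hat\theta^m$ and $\hat B^m=1+\mathsf{Path}+\max_\delta\delta J_\delta$.
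> 2. Observe episode $m$ and update the filter.
> 3. For each $\delta$, examine all tests with $\min I>t_\delta$ and $\max I=m$. If one fails at resolution $\delta$, raise a *$\delta$-alarm*: increase $J_\delta$ by one and set $t_\delta=m$.

An alarm erases no filter data and schedules no exploration. It affects the controller only through $\hat B$.

### 3.3 Theoretical results and discussions

**Theorem 3.1.** *Let the control laws be arbitrary functions of the past. With probability at least $1-p/2$, both of the following hold.*

*(a) For all $m$, $\hat B^m\le3D(1+B)$.*

*(b) Let $I$ be any interval without a $\delta$-alarm on which $\sigma_m(\xi)$ equals one policy $\pi$. Let $e$ be any entry, and $\hat\phi$ its flow under $\pi$ and $\hat\theta^{\min I}$. For all $\alpha,\tau\in(0,1]$ and integers $\ell\ge1$, the number of $m\in I$ with*
$$|\phi^\pi_{\theta^m}(e)-\hat\phi|>\alpha\hat\phi+\tau\tag{2}$$
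*is at most*
$$C\left[|I|\Big(\frac{D^2\delta^2}{\tau^2}+\frac1\ell\Big)+B_I\Big(\frac1{\tau^2}+\frac\ell\tau\Big)+\frac{HD\iota}{\mu_\xi\alpha\tau}\Big(1+\sqrt{|I|/\ell}\Big)\right].\tag{3}$$

Appendix A contains the proof. Part (a) limits how much the observer can overstate the drift. Part (b) says that between alarms its predictions are rarely wrong, for all relative precisions $\alpha$ and absolute precisions $\tau$ at once. The risk parameter will only determine which pair $(\alpha,\tau)$ matters.

## 4 Memoryless risk-sensitive controller

### 4.1 Exploration within a random tolerance

The controller tries to visit the row named by the seed, while giving up at most a random amount of estimated value. It first rounds the model, so that very small jumps of the filter need not change its policies. Put $\Lambda=H^2D^5\iota$ and $c_3=2^{-12}$.

> **Algorithm 2: The policy $\Phi_\beta(\hat\theta,\hat B)(k,x,i)$**
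>
> 1. Let $\eta$ be the smallest integer power of two with $\eta^3\ge\Lambda D^3L^2\hat B/M$. Put $w=c_3\eta/(LD^2)$.
> 2. Take the grid of half-open cubes of side $w$ in $\mathbb R^D$, shifted by $iw/(D+1)$ in every coordinate. Every cube that contains a model has a fixed representative model in it. Let $\tilde\theta$ represent the cube containing $\hat\theta$.
> 3. Return a policy maximizing $d^\pi_{\tilde\theta}(x)$ subject to $v^\pi_{\tilde\theta}\ge v^*_{\tilde\theta}-2^{k+1}\eta$, with ties broken in a fixed order.

### 4.2 Theoretical results and discussions

**Theorem 4.1 (Separation principle).** *For every $\beta\in\mathbb R$ and every sequence of models, Algorithms 1 and 2 satisfy, with probability at least $1-p$,*
$$\operatorname{D-Regret}(M)\le C\,e^{2|\beta|H/3}\,H^{5/3}D^3\,(1+B)^{1/3}M^{2/3}\,\iota^{1/3}\log^2(2M).$$

Appendix B contains the proof. The same observer and seed distribution serve risk-averse, risk-neutral and risk-seeking agents. For bounded $\beta$, $B\ge1$ and large $M/B$, the bound is optimal up to logarithms and a polynomial in $H,S,A$.

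## 5 Lower bound

Let $H\ge2$, and fix $\beta$ with $\lambda:=e^{-|\beta|(H-1)}\le1/4$. We use three states and two actions. The first action earns nothing and leads to a good or a bad absorbing state, with reward $1$ or $0$ per remaining step. Let $q_a$ be the probability that action $a$ leads to the good state if $\beta>0$, and to the bad state if $\beta<0$. For $0<\Delta\le1/2$, consider the two models
$$q_1=\lambda,\qquad q_2=\lambda(1\pm\Delta).\tag{4}$$

Let $\kappa\ge1$ be an integer. A learner is *$\kappa$-efficient* if, in every stationary model (4) where action 2 is inferior, it plays that action at most $\kappa/(\lambda\Delta^2)$ times in expectation over at most $M$ episodes. For example, UCB with Bernstein bonuses has $\kappa=O(\log M)$ (Audibert et al. 2009).

A *scheduled restart scheme* fixes a partition of $[M]$ into epochs and runs a fresh base learner in each. The partition may depend on $B$, but not on the risk parameter. The base learner may depend on both.

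Let $\mathcal R_0$ and $\mathcal R_\beta$ be the worst-case expected dynamic regrets at risk parameters $0$ and $\beta$, over sequences with budget at most $B$.

**Theorem 5.1.**

*(a) If $B\ge1$ and $M\ge2^{17}B/\lambda^2$, every algorithm has $\mathcal R_\beta\ge c|\beta|^{-1}\lambda^{-2/3}B^{1/3}M^{2/3}$.*

*(b) Suppose the base learner used at $\beta$ by a scheduled restart scheme is $\kappa$-efficient. Then for every $W\ge64\kappa$,*
$$\mathcal R_0\ge\frac{cHM}{\sqrt W}\qquad\text{or}\qquad\mathcal R_\beta\ge\frac{c}{\kappa|\beta|}\min\Big\{M,\frac{BW}\lambda\Big\}.$$

Appendix C contains the proof. Part (a) is the two-action case of the lower bound of DJL, included for comparison.

To read part (b), let $M/B$ be large and take $W=\varrho^{-2}(M/B)^{2/3}$. Then
$$\mathcal R_0<c\varrho HB^{1/3}M^{2/3}\quad\Longrightarrow\quad\mathcal R_\beta\ge\frac{c\,e^{|\beta|(H-1)}}{\kappa|\beta|\varrho^2}B^{1/3}M^{2/3}.$$
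So on a schedule that is optimal at $\beta=0$, sharper bonuses cannot remove the exponent in the upper bounds of DJL. Taking $\varrho=\lambda^{-1/9}$ shows that every schedule loses a factor $e^{|\beta|(H-1)/9}$ at one of the two risk parameters, up to $\kappa$, logarithms and polynomial factors.

## 6 Risk control under the non-stationarity

The first two paragraphs below give intuition and are not used in the proofs.

**Rare events should be forgotten sooner.** Estimating a probability $q$ from $W$ episodes incurs noise $\sqrt{q/W}$ and drift $WB/M$. The best window is $q^{1/3}(M/B)^{2/3}$, which does not involve $\beta$. The risk parameter only selects the most important scale, $q\approx1/L$. A restart imposes one window on all scales, whereas an entrywise filter does not.

**Replays are unnecessary.** Ignore factors of $H,S,A$. A quadratic test over $N$ cells needs evidence of order $\sqrt N$, so at exploration level $\eta$ it fires after regret of about $L\sqrt N/\eta$. The level doubles after about $J=\eta^2M/L$ alarms. With $M/\ell$ cells in total, the regret until then is about
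$$\frac L\eta\sqrt{JM/\ell}=M\sqrt{L/\ell}.$$
The level $\eta$ cancels, so underestimating the drift is harmless. Balancing this against the drift $LB\ell$ inside cells gives $L^{2/3}B^{1/3}M^{2/3}$.

**The observer serves other risk measures.** The proof of Theorem 4.1 uses the objective only through $v\in[0,1]$ and Lemma D.1. Remark D.3 verifies that lemma for CVaR. The same observer therefore gives the bound of Theorem 4.1 for CVaR at level $q$, with $q^{-2/3}$ in place of $e^{2|\beta|H/3}$.

## 7 Conclusion and future work

Risk control and the handling of drift can be designed separately, without knowledge of the budget and with the optimal exponents in $|\beta|H$, $B$ and $M$. Scheduled restarts of an efficient stationary learner cannot achieve this.

Several questions remain. We have not optimized the polynomial in $H,S,A$, and do not know whether separation is compatible with the best one. Our bound does not improve for $B<1$. The proof requires a model sequence fixed in advance. Finally, we make no claim about the running time of the constrained planning step in Algorithm 2.

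## Appendix A: Proof of Theorem 3.1

### A.1 Preliminaries

We use Bernstein's inequality in the following form. For independent $X_m\in[0,1]$ and fixed weights $\omega_m$, with probability at least $1-2e^{-\iota/2}$,
$$\Big|\sum\omega_m(X_m-\mathbb EX_m)\Big|\le\sqrt{\iota\sum\omega_m^2\,\mathbb EX_m}+\iota\max|\omega_m|.\tag{5}$$

For a test, let $a_c$ and $a'_c$ be the averages of $\phi^\pi_{\theta^m}(e)-\hat\phi$ over the odd and the even episodes of cell $c$. Put $\mathcal E=\frac1N\sum_c(a_c^2+a_c'^2)$.

**Lemma A.1.** *With probability at least $1-p/2$, all of the following hold.*

*(i) For every entry and every run of $n$ consecutive visits to its row, the sample mean $\bar Y$ and the average $\bar\theta$ of the true entry over those visits satisfy $|\sqrt{\bar Y}-\sqrt{\bar\theta}|\le\sqrt{\iota/n}$.*

*(ii) For every test and every row $x$, the number of visits to $x$ during $I$ is at least $\frac12\mu_\xi\sum_{m\in I}d^\pi_{\theta^m}(x)-2\iota$.*

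*(iii) For every test,*
$$\frac{\mathcal E}4-\frac{B_I}{|I|}-C(\hat\phi z+z^2)\le T\le\mathcal E+C(\hat\phi z+z^2).$$

*Proof.* Each union bound below has polynomially many terms in $D$ and $M$, and is covered by the choice of $c_1$.

(i) Fix an entry and an interval of episodes. Let $F$ be the sum of its samples, and $f$ the sum of its true values at the same visits. Since $e^y\le1+y+y^2$ for $|y|\le1$, successive conditioning gives
$$\mathbb E\exp(\pm\gamma(F-f)-\gamma^2f)\le1\qquad(0<\gamma\le1).$$
Hence $|F-f|\le\gamma f+t/\gamma$, with $t=\iota/9$, simultaneously for all entries, intervals and powers of two $\gamma\in[1/M,1]$. This gives $|F-f|\le2t$ if $f\le t$, and $|F-f|\le3\sqrt{tf}$ otherwise. In both cases $|\sqrt F-\sqrt f|\le\sqrt\iota$.

(ii) For each episode, draw in advance its seed and a next state for every row, all independently. This defines the observation $Y^\pi_m(e)$ that each policy would produce.

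Fix $I$ and $\xi$, and condition on the past before $\min I$. This fixes $\pi=\sigma_{\min I}(\xi)$ and $\hat\phi$. The variables $X_m=\mathbb 1\{\xi_m=\xi\}Y^\pi_m(e)$, $m\in I$, are then independent with means $\mu_\xi\phi^\pi_{\theta^m}(e)$. They coincide with the observed variables whenever $\sigma_m(\xi)=\pi$ throughout $I$, and we do not condition on that event. The same holds for visit indicators, to which we apply (5) to obtain (ii).

(iii) Let $F_c,F'_c$ be the odd and even sums of $X_m$ in cell $c$, with means $f_c,f'_c$. Put
$$y=\mu_\xi\ell\hat\phi,\qquad\rho^2=\sum_c\big[(f_c-y)^2+(f'_c-y)^2\big]=N(\mu_\xi\ell)^2\mathcal E.$$
Then $f_c,f'_c\le y+\rho$ and $\sum f_cf'_c\le2Ny^2+\rho^2$. With $\omega_c=F_c-f_c$ and $\omega'_c=F'_c-f'_c$,
$$N(\mu_\xi\ell)^2\Big(T-\frac1N\sum a_ca'_c\Big)=\sum(f'_c-y)\omega_c+\sum(f_c-y)\omega'_c+\sum\omega_c\omega'_c.\tag{6}$$
By (5), each of the first two sums has absolute value at most $\rho\sqrt{\iota(y+\rho)}+\iota\rho$.

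For the third sum, (5) gives $|\omega_c|\le\sqrt{\iota f_c}+\iota$, and trivially $|\omega_c|\le F_c+f_c$. Considering the cases $f_c\ge\iota$ and $f_c<\iota$, we get $\omega_c^2\le4\iota(F_c+f_c)$. Another use of (5) gives $\sum F_cf'_c\le2\sum f_cf'_c+2\iota(y+\rho)$. Therefore
$$\sum\omega_c^2f'_c\lesssim\iota(Ny^2+\rho^2+\iota^2).$$
Now condition on the odd variables and apply (5) to the even ones with weights $\omega_c$. This yields $|\sum\omega_c\omega'_c|\lesssim\iota(\sqrt Ny+\rho+\iota)$.

By Young's inequality, (6) has absolute value at most $\rho^2/4+C(\iota\sqrt Ny+\iota^2)$. Since $\iota/(\sqrt N\mu_\xi\ell)\le z$,
$$\Big|T-\frac1N\sum a_ca'_c\Big|\le\frac{\mathcal E}4+C(\hat\phi z+z^2).$$
Finally, $2a_ca'_c=a_c^2+a_c'^2-(a_c-a'_c)^2$. Also $|a_c-a'_c|\le\min(1,B_c/\ell)$, where $B_c$ is the variation inside the cell. So $\frac1N\sum a_ca'_c$ lies in $[\mathcal E/2-B_I/|I|,\ \mathcal E/2]$, which proves (iii). ∎

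The rest of this appendix takes place on the event of Lemma A.1.

### A.2 Model prediction errors

**Lemma A.2.** *At all times, $\mathsf{Path}\le D(1+B)$.*

*Proof.* Fix an entry. By Lemma A.1(i), an upward jump lands at or below the true average over its triggering suffix. Hence some episode of that suffix, which we call its *witness*, has true value at least the landing point. Likewise, a downward jump has a witness with true value at most the landing point. The list is emptied after each jump, so witnesses occur in the order of the jumps.

Group the jumps into maximal runs of one direction. The first run moves $u(e)$ by at most $1$. Every later run moves it by at most the difference between the true values at its last witness and at the last witness of the preceding run. These differences sum to at most $B$. Summing over entries proves the claim. ∎

Call an interval $I$ *$\delta$-quiet* if $B_I\le\delta$ and the jumps made in its episodes have total size at most $\delta$.

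**Lemma A.3.** *Let $I$ be $\delta$-quiet, and suppose the row of $e$ is visited $\nu\ge2$ times in $I$. Let $u$ and $\theta$ be the filter's value and the true value of $e$ at the start of $I$. Then*
$$|u-\theta|\lesssim\delta+\sqrt{\theta\iota/\nu}+\iota/\nu.$$

*Proof.* Throughout $I$, the filter's value stays within $\delta$ of $u$, and the true value stays within $\delta$ of $\theta$.

Suppose $e$ jumps at most once in $I$. Then some run of $n=\lfloor\nu/2\rfloor$ consecutive visits contains no jump. At its last visit, that run was examined and did not trigger. The current value $u'$ therefore satisfies $|\sqrt{u'}-\sqrt{\bar\theta}|\le3\sqrt{\iota/n}$. Hence $|u'-\bar\theta|\le6\sqrt{\bar\theta\iota/n}+9\iota/n$, and the claim follows from $\bar\theta\le\theta+\delta$.

Otherwise consider the second jump, from $u'$ to $u''$. Its triggering suffix lies in $I$. Let $n$ be the length of that suffix, and put $t=|\sqrt{u''}-\sqrt{u'}|\ge\sqrt{\iota/n}$. Then $|\sqrt{\bar\theta}-\sqrt{u'}|\le3t$, so
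$$|\bar\theta-u'|\le3t(2\sqrt{u'}+3t)\le15t(\sqrt{u'}+\sqrt{u''})=15|u''-u'|\le15\delta.\qquad∎$$

**Lemma A.4.** *A test on a $\delta$-quiet interval does not fail at resolution $\delta$.*

*Proof.* Let $u,\hat\theta,\theta$ be the filter's vector, the published model and the true model at the start of $I$. Put $z_0=\iota/(\mu_\xi|I|)$. We claim that every entry $e'$ of every row $x$ satisfies, with $d=d^\pi_\theta(x)$,
$$d\,|u(e')-\theta(e')|\lesssim\delta+\sqrt{d\,\theta(e')z_0}+z_0.\tag{7}$$
This is trivial if $d\le2\delta+16z_0$. Otherwise Lemma A.1(ii) gives at least $\mu_\xi|I|d/8\ge2$ visits, and Lemma A.3 proves (7).

Let $0<\alpha\le1/(40H)$. By (7) and the AM–GM inequality,
$$d\,(|u(e')-\theta(e')|-\alpha\theta(e'))_+\lesssim\delta+z_0/\alpha.$$
With $\Gamma$ as in Appendix D, Lemma D.4 gives $\Gamma^\pi_{4\alpha}(\theta,\hat\theta)\lesssim D(\delta+z_0/\alpha)$. By Lemma D.1, the true flow $\phi=\phi^\pi_\theta(e)$ satisfies
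$$|\hat\phi-\phi|\le20H\alpha\phi+CD(\delta+z_0/\alpha).$$
Put $t=40H\alpha\in(0,1]$. Using $\phi\le\hat\phi+|\hat\phi-\phi|$ and $HDz_0\le z$, we obtain
$$|\hat\phi-\phi|\le t\hat\phi+C(D\delta+z/t).$$
Optimizing over $t$ gives $|\hat\phi-\phi|\lesssim D\delta+\sqrt{\hat\phi z}+z$.

The true flow moves by at most $\delta$ in $I$, so $\mathcal E\lesssim D^2\delta^2+\hat\phi z+z^2$. By Lemma A.1(iii), $T$ obeys the same bound. No constant so far depends on $c_2$, so (1) is false when $c_2$ is large enough. ∎

### A.3 Proof of Theorem 3.1

(a) The tests responsible for successive $\delta$-alarms have disjoint intervals. By Lemma A.4, none of these intervals is $\delta$-quiet. Thus $\delta J_\delta\le B+\mathsf{Path}$, and Lemma A.2 gives $\hat B^m\le1+B+2D(1+B)\le3D(1+B)$.

(b) Put $N=\lceil|I|/(2\ell)\rceil$, $\ell'=\lfloor|I|/(2N)\rfloor\le\ell$ and $n=2N\ell'$. Fewer than $2N\le2+|I|/\ell$ episodes of $I$ lie beyond the first $n$, and (3) covers them. We may therefore assume $n>0$.

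The test on the first $n$ episodes with $N$ cells was examined and did not fail. By Lemma A.1(iii),
$$\mathcal E\lesssim D^2\delta^2+B_I/n+\hat\phi z+z^2.$$
Cells with variation above $\tau/2$ contain at most $4\ell B_I/\tau$ episodes in total. Any other cell that contains an episode satisfying (2) has $|a_c|\ge(\alpha\hat\phi+\tau)/2$. Let $f$ be the fraction of all cells that are of this second kind, and put $\zeta=z/(\alpha\tau)$. Since $(\alpha\hat\phi+\tau)^2\ge\max(\tau^2,\alpha\tau\hat\phi)$,
$$f\lesssim\frac{D^2\delta^2+B_I/n}{\tau^2}+\zeta+\zeta^2.$$
Because $f\le1$, the term $\zeta^2$ may be dropped. Multiplying by $n$ and using $nz=HD\iota\sqrt N/\mu_\xi$ gives (3). ∎

## Appendix B: Proof of Theorem 4.1

### B.1 Preliminaries

We work on the event of Theorem 3.1. Let $\epsilon$ be the smallest integer power of two with
$$\epsilon^3M\ge3\Lambda D^4L^2(1+B).\tag{8}$$
It suffices to prove $\operatorname{D-Regret}(M)\lesssim H\epsilon M\log^2(2M)$. This is trivial if $\epsilon\ge1$ or if $M$ is below an absolute constant, so we exclude both cases. In particular $M\ge\max(DL,\iota)$.

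The controller's parameter $\eta_m$ is nondecreasing in $m$. By Theorem 3.1(a), it lies in $[M^{-1/3},\epsilon]$. A *phase* is a maximal interval on which it is constant. A *level* is a power of two $g\in[2\epsilon,1]$. There are $O(\log M)$ phases and $O(\log M)$ levels. Define
$$\Pi_m(g)=\{\pi\in\Pi:\ v^\pi_{\hat\theta^m}\ge v^*_{\hat\theta^m}-g\}.$$
Level $g$ is *accurate* in episode $m$ if $|v^\pi_{\theta^m}-v^\pi_{\hat\theta^m}|\le g/8$ for all $\pi\in\Pi_m(g)$.

By Lemma D.1 with $\alpha=0$, rounding has the following effect on every policy and entry:
$$|v^\pi_{\tilde\theta}-v^\pi_{\hat\theta^m}|\le7c_3\eta,\qquad|\phi^\pi_{\tilde\theta}(e)-\phi^\pi_{\hat\theta^m}(e)|\le\frac{6c_3\eta}{LD}.\tag{9}$$

### B.2 Value difference bounds

**Lemma B.1.** *In each phase, each level $g$ is inaccurate in at most $C\epsilon M/g$ episodes.*

*Proof.* Let $\eta$ and $w$ be the parameters of the phase. Write $g=2^k\eta$, so that $1\le k\le\lceil\log_2M\rceil$. Let $\delta$ be the largest power of two not exceeding $w/(20D)$. Then
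$$\delta\ge\frac{c_3\eta}{40LD^3}\ge\frac{c_3}{40}(DLM)^{-1/3}\ge M^{-2},$$
so $\delta$ is one of the observer's resolutions.

*Step 1: stretches.* Mark the last episode of the phase. Also mark every episode in which a $\delta$-alarm is raised or $\lfloor\mathsf{Path}/\delta\rfloor$ increases. Let $J$ be the number of marked episodes, and $\hat B$ the number published before the last episode. Since $\hat B\le\eta^3M/(\Lambda D^3L^2)$,
$$J\le1+\frac{\hat B}\delta\le\frac{2\hat B}{\delta}\lesssim\frac{\eta^2M}{\Lambda L}.\tag{10}$$
The unmarked episodes form at most $J$ intervals, which we call *stretches*.

*Step 2: fixed policies on a stretch.* By Lemma D.4, during a stretch $I$ each coordinate of $\hat\theta^m$ stays in an interval of length $8\delta<w/(D+1)$. In each coordinate, the boundaries of the $D+1$ grids are the multiples of $w/(D+1)$, and each boundary belongs to exactly one grid. So each of the $D$ coordinates meets a boundary of at most one grid.

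It follows that for some shift $i$, the rounded model $\tilde\theta$ is the same throughout $I$. For this $i$ and every row $x$, the policy $\pi_x=\sigma_m(k,x,i)$ is constant on $I$. Its seed has probability at least $\eta/(gD^2)$.

*Step 3: accurate flows give accurate values.* Put $\alpha=c_3g/H$ and $\tau=c_3g/(LD)$. Suppose that in episode $m\in I$, inequality (2) is false for all $D$ pairs $(\pi,e)=(\pi_x,(x,j))$. By (9) and $g\ge2\eta$,
$$|\phi^{\pi_x}_{\theta^m}(x,j)-\phi^{\pi_x}_{\tilde\theta}(x,j)|\le\alpha\,\phi^{\pi_x}_{\tilde\theta}(x,j)+7\tau.$$
Let $\pi\in\Pi_m(g)$. By (9), it is $2g$-optimal in $\tilde\theta$, so it is feasible in step 3 of Algorithm 2. Hence $d^\pi_{\tilde\theta}(x)\le d^{\pi_x}_{\tilde\theta}(x)$ for all $x$. Lemma D.2 gives $\Gamma^\pi_{4\alpha}(\tilde\theta,\theta^m)\le42D\tau$. By Lemma D.1 and (9),
$$|v^\pi_{\theta^m}-v^\pi_{\hat\theta^m}|\le20H\alpha+294LD\tau+7c_3\eta\le318c_3g\le g/8.$$
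So level $g$ is accurate in episode $m$.

*Step 4: counting.* Let $n_g$ be the number of inaccurate episodes in the phase. Sum (3) over the $D$ pairs and all stretches, and add the marked episodes. We have $\delta/\tau\le\eta/(gD^2)$ and $\sum_I\sqrt{|I|}\le\sqrt{JM}$. Thus, for every integer $\ell\ge1$,
$$g\,n_g\lesssim J+\frac{\eta^2M}g+\frac{DM}\ell+\frac{D^3L^2B}g+D^2LB\ell+\frac{\Lambda L}\eta\Big(J+\sqrt{JM/\ell}\Big).$$
Take $\ell=\lceil\Lambda L/\epsilon^2\rceil$. By (8), (10) and $\eta\le\epsilon\le g$, each of the first five terms is $O(\epsilon M)$. By (10), the last term is $O(\eta M+M\sqrt{\Lambda L/\ell})=O(\epsilon M)$. ∎

### B.3 Proof of Theorem 4.1

Let $g_m$ be the largest inaccurate level in episode $m$, or $\epsilon$ if there is none. By Lemma B.1,
$$\sum_mg_m\lesssim\epsilon M\log^2(2M).\tag{11}$$
Let $k_m$ be the first component of $\xi_m$, and put $g'_m=\max(2g_m,2^{k_m+2}\epsilon)$. We claim that
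$$v^*_{\theta^m}-v^{\pi^m}_{\theta^m}\le2\min(1,g'_m).\tag{12}$$

We may assume $g'_m<1$. Let $\pi^*$ be optimal for $\theta^m$. If $\pi^*\in\Pi_m(g)$ and level $g$ is accurate, then comparing $\pi^*$ with an optimal policy of $\hat\theta^m$ shows that $\pi^*\in\Pi_m(g/4)$. We have $\Pi_m(1)=\Pi$, and all levels from $2g_m$ to $1$ are accurate. By downward induction, $\pi^*\in\Pi_m(2g_m)\subseteq\Pi_m(g'_m)$.

By (9), also $\pi^m\in\Pi_m(g'_m)$. Since level $g'_m$ is accurate, the true values of $\pi^*$ and $\pi^m$ differ by at most $5g'_m/4$. This proves (12).

The variables $\min(1,2^{k_m}\epsilon)$ are i.i.d. with mean $O(\epsilon\log(2M))$. By (5) and $\iota\le\epsilon M$, their sum is $O(\epsilon M\log(2M))$ with probability at least $1-p/2$. Combining this with (11) and (12) proves the theorem. ∎

## Appendix C: Proof of Theorem 5.1

### C.1 Preliminaries

We use three standard facts (Lattimore and Szepesvári 2020, Chapters 14–15).

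- For every event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.
- The divergence between the laws of two bandit histories is the expected sum of the divergences of the arms played.
- The Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$.

Suppose two environments have opposite optimal actions throughout a block of $n$ episodes, with gaps at least $G$. Suppose also that the learner's data up to the end of the block have divergence at most $1/2$. Apply the first fact to the event that action 2 is played at least $n/2$ times in the block. It gives
$$\text{sum of the two expected regrets on the block}\ \ge\ nG/8.\tag{13}$$

In the models (4), the value of an action is $\beta^{-1}\log(1+q_a(1/\lambda-1))$ plus a constant. On $[\lambda/2,3\lambda/2]$, its derivative in $q_a$ has absolute value at least $1/(4|\beta|\lambda)$. So both models have gap at least $\Delta/(4|\beta|)$. One play of action 2 contributes divergence at most $16\lambda\Delta^2$. One switch between the models costs variation $4\lambda\Delta$.

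### C.2 Part (a)

Take $\Delta=(B/(256\lambda^2M))^{1/3}\le1/8$ and blocks of length $n=\lfloor1/(32\lambda\Delta^2)\rfloor$. Then $1/(64\lambda\Delta^2)\le n\le M$. For each complete block in turn, choose the model in (4) with the larger expected regret on that block, and keep the last choice until the end.

The variation is at most $4\lambda\Delta M/n\le B$. Complete blocks cover at least $M/2$ episodes, so (13) gives regret at least $cM\Delta/|\beta|$. ∎

### C.3 Part (b)

*Case 1: epochs shorter than $W$ cover at least $M/2$ episodes.* Use risk parameter $0$. Consider the two stationary models in which the good state has probability $1/2$ under action 1 and $1/2\pm\gamma$ under action 2, where $\gamma=1/(8\sqrt W)$.

Within a short epoch, the divergence is at most $32\gamma^2W=1/2$. The gap is $\gamma(H-1)$. Summing (13) over the short epochs shows that one of the two models has regret at least $cHM/\sqrt W$.

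*Case 2: epochs of length at least $W$ cover at least $M/2$ episodes.* Use risk parameter $\beta$ and set $\Delta=\min\{1/2,\ BW/(8\lambda M)\}$. Start from the stationary model (4) in which action 2 is inferior.

An epoch of length $n\ge W$ contains $32\kappa$ disjoint blocks of length at least $n/(64\kappa)$. By efficiency, in one of them action 2 is played at most $1/(32\lambda\Delta^2)$ times in expectation. Switching to the other model on this block alone gives divergence at most $1/2$. By (13), either switching or not switching yields expected regret at least $cn\Delta/(\kappa|\beta|)$ in this epoch.

The base learner starts afresh in each epoch, so we can make the worse choice in every long epoch separately. There are at most $M/W$ long epochs, so the total variation is at most $8\lambda\Delta M/W\le B$. The total regret is at least $cM\Delta/(\kappa|\beta|)$, as claimed. ∎

## Appendix D: Auxiliary lemmas

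For models $\theta,\theta'$, define
$$\Gamma^\pi_\alpha(\theta,\theta')=\sum_{e=(x,j)}d^\pi_\theta(x)\,\big(|\theta'(e)-\theta(e)|-\alpha\theta(e)\big)_+.$$

**Lemma D.1.** *Let $0\le\alpha\le1/H$ and $\Gamma=\Gamma^\pi_\alpha(\theta,\theta')$. Then for every entry $e$,*
$$|\phi^\pi_{\theta'}(e)-\phi^\pi_\theta(e)|\le5H\alpha\,\phi^\pi_\theta(e)+6\Gamma,\qquad|v^\pi_{\theta'}-v^\pi_\theta|\le5H\alpha+7L\Gamma.$$

*Proof.* Let $f\in[0,1]$ be a function of the state-action trajectory. Let $f_h$ be its mean when the first $h$ transitions follow $\theta$ and the remaining ones follow $\theta'$. Then $|f_{h-1}-f_h|\le\alpha f_h+\Gamma_h$, where $\Gamma_h$ collects the terms of $\Gamma$ at step $h$. Hence
$$|f_{h-1}-f_H|\le(1+\alpha)|f_h-f_H|+\alpha f_H+\Gamma_h.$$
Iterating, and using $(1+\alpha)^H\le1+2H\alpha\le3$, we get
$$|\mathbb E_{\theta'}f-\mathbb E_\theta f|\le2H\alpha\,\mathbb E_\theta f+3\Gamma.\tag{14}$$

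For a transition entry, let $f$ be its indicator. For a reward entry $e=(x,\star)$, let $f=\theta'(e)\mathbb 1\{x\text{ visited}\}$, and note that $|\mathbb E_\theta f-\phi^\pi_\theta(e)|\le\alpha\phi^\pi_\theta(e)+\Gamma$. In both cases (14) gives the first claim.

For the second claim, first change the rewards and keep the transitions of $\theta$. The two returns satisfy $|R'-R|\le H\alpha+X$, where $X\ge0$ and $\mathbb E_\theta X\le\Gamma$. Along the segment from $R$ to $R'$, the derivative of the entropic value is the mean of $R'-R$ under a tilted law with density at most $L$. So $V$ changes by at most $H\alpha+L\Gamma$, and $v$ by no more.

Now change the transitions, assuming $\beta\ne0$. Write $e^{\beta R'}=e^{\min(0,\beta H)}(1+(L-1)f)$ with $f\in[0,1]$. Let $Z,Z'\in[1,L]$ be the means of $1+(L-1)f$ under $\theta$ and $\theta'$. Put $t=2H\alpha+3L\Gamma$. By (14),
$$|Z'-Z|\le2H\alpha(Z-1)+3(L-1)\Gamma\le(1-1/L)\,tZ.$$
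If $t\le1/2$, then $|\log(Z'/Z)|\le2(1-1/L)t\le2|\beta|Ht$, so $v$ changes by at most $2t$. If $t>1/2$, that conclusion is trivial. Adding the two changes proves the claim. The case $\beta=0$ follows by continuity. ∎

**Lemma D.2.** *Let $0\le\alpha\le1/2$. Suppose each row $x$ has a policy $\pi_x$ such that, for all $j$,*
$$|\phi^{\pi_x}_{\theta'}(x,j)-\phi^{\pi_x}_\theta(x,j)|\le\alpha\phi^{\pi_x}_\theta(x,j)+\tau.$$
*If $d^\pi_\theta(x)\le d^{\pi_x}_\theta(x)$ for all $x$, then $\Gamma^\pi_{4\alpha}(\theta,\theta')\le6D\tau$.*

*Proof.* Fix $x$, and let $d,d'$ be its visit probabilities under $\pi_x$ in the two models. Summing the hypothesis over $j\in\mathcal S$ gives $|d'-d|\le\alpha d+S\tau$. Write $\theta_j=\theta(x,j)$. Then
$$d|\theta'_j-\theta_j|\le|d'\theta'_j-d\theta_j|+\theta'_j|d'-d|\le2\alpha d\theta_j+\alpha d|\theta'_j-\theta_j|+(1+S\theta'_j)\tau.$$
Thus $d(|\theta'_j-\theta_j|-4\alpha\theta_j)_+\le2(1+S\theta'_j)\tau$. Since $\sum_j\theta'_j\le2$, the sum over $j$ is at most $6(S+1)\tau$. Replace $d$ by the smaller number $d^\pi_\theta(x)$ and sum over the rows. ∎

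**Remark D.3 (CVaR).** Let $V$ be the lower-tail CVaR of the return at level $q$, and set $L=1/q$. Take $\Pi$ to be the deterministic policies that may depend on the state-action history. None of the upper-bound arguments uses that policies are Markov.

This $V$ is a minimum of expectations over laws with density at most $L$, so the reward step of Lemma D.1 still holds. Also
$$V=\int_0^H\big(1-L\,\mathbb P(R\le y)\big)_+\,dy,$$
and by (14) the transition step changes the integrand by at most $2H\alpha+3L\Gamma$. Hence Lemma D.1 holds for CVaR.

**Lemma D.4.** *Let $\mathcal N$ be the normalization of a nonnegative transition row from Section 3.1. Then $\mathcal N$ is $8$-Lipschitz in $\ell_1$. Moreover, for every probability vector $q$ and $0\le\alpha\le1/2$,*
$$\sum_j\big(|\mathcal N(u)_j-q_j|-4\alpha q_j\big)_+\le8\sum_j\big(|u_j-q_j|-\alpha q_j\big)_+.$$

*Proof.* Put $a=\max(\|u\|_1,1/2)$, and define $a'$ from $u'$ in the same way. Then
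$$\Big\|\frac ua-\frac{u'}{a'}\Big\|_1\le\frac{\|u-u'\|_1+|a-a'|}{a}\le4\|u-u'\|_1.$$
Assigning the missing mass at most doubles this bound.

For the second claim, let $\check u$ be $u$ clipped coordinatewise to $[(1-\alpha)q_j,(1+\alpha)q_j]$. Its sum lies in $[1-\alpha,1+\alpha]$, so $|\mathcal N(\check u)_j-q_j|\le4\alpha q_j$. The left side is therefore at most $\|\mathcal N(u)-\mathcal N(\check u)\|_1\le8\|u-\check u\|_1$, which equals the right side. ∎
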